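\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kF}{\mathfrak{F}}
\newcommand{\kH}{\mathfrak{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of False Discovery Rate control\\
over a continuum of null hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanchard, Delattre and Roquain showed that step-up procedures control the
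false discovery rate (FDR) when the null hypotheses are indexed by an
arbitrary finite measure space. Their theorem covers arbitrary dependence,
with a suitable shape function, and positive dependence (weak PRDS) of the
finite dimensional marginals, with the linear shape function. We give a short,
self-contained proof of the whole theorem that does not discretize the
hypothesis space. The non-increasing functions of finitely many $p$-values
generate a closed convex cone in $L^2$, on which the PRDS inequality holds.
This cone is stable under thresholding and under integration over the
hypotheses. The volume rejected by the linear step-up procedure is obtained by
repeating these two operations, and therefore lies in the cone.

\medskip\noindent
\emph{Keywords:} continuous testing; convex cone; false discovery rate;
multiple testing; positive dependence; step-up.
\end{abstract}

\section{Introduction}

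\subsection{Motivations}

When a signal is observed over time or space, there is one null hypothesis per
location, and a testing procedure rejects a region. The false discovery rate
of Benjamini and Hochberg \cite{BH} then becomes an expected ratio of volumes,
as in Perone~Pacifico \textit{et al.} \cite{PGVW}. Blanchard, Delattre and
Roquain \cite{BDR} proved that the classical guarantees for step-up procedures
remain valid in this setting, with no regularity of the $p$-value process
beyond joint measurability.

The difficult case is that of positive dependence. The assumption concerns
finitely many $p$-values at a time, but it has to be applied to the rejected
volume $\rh$, which depends on all of them. In \cite{BDR}, this is done by
approximating the procedure. An auxiliary i.i.d.\ sample of hypotheses and the
Glivenko--Cantelli theorem produce finitely supported volume measures. Since
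$\rh$ is not continuous with respect to the volume measure, a slack parameter
is added, and $\rh$ is recovered from a doubly indexed family of finite
procedures through upper and lower limits. The dependence inequality is
carried through both limits away from the atoms of $\rh$, and is finally
extended to the atoms.

\subsection{Contribution and presentation of this work}

We prove the same theorem without this construction, using two facts. First,
$\rh$ is the decreasing limit of a sequence in which each term is obtained
from the previous one by thresholding the $p$-values and integrating over the
hypotheses. Second, both operations preserve the closed convex cone generated
in $L^2$ by the non-increasing functions of finitely many $p$-values. The
passage from finite sets to the continuum thus reduces to the remark that a
closed convex cone contains the integrals of its elements.

These facts replace the proofs of Proposition~5.2 and Lemma~5.3 of \cite{BDR},
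the measurability argument of Section~5.2 there, and the two supplementary
lemmas (S-2.3 and S-2.4) on which these rely. Besides elementary integration
theory, we only use the projection onto a closed convex subset of a Hilbert
space. No result on multiple testing is assumed.

Sections~\ref{sec:setting} and~\ref{sec:tools} fix the assumptions and
definitions, which are those of \cite{BDR}. The theorem is stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:discussion} records a by-product for procedures that are not
step-up.

\subsection{Relationship to earlier work}

\textit{Finitely many hypotheses.} The PRDS condition is due to Benjamini and
Yekutieli \cite{BY}; see Wang \cite{Wang} for short proofs in the finite case.
Like \cite{BDR}, we follow Blanchard and Roquain \cite{BR} in reducing FDR
control to an inequality for two real random variables. Lemma~\ref{lem:UV}
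below and its method of proof come from \cite{BR} (see also Lemma~1 of Ramdas
\textit{et al.} \cite{RBWJ}), and the shape functions used under arbitrary
dependence go back to Blanchard and Fleuret \cite{BF}. We claim no novelty for
that part, and prove it for completeness. The recursion of
Lemma~\ref{lem:iter} is the usual monotone iteration towards a largest fixed
point. Madar and Batista \cite{MB} use it to compute the finite linear step-up
procedure without sorting.

\medskip\noindent
\textit{Stochastic orders.} Weak PRDS is a stochastic ordering between
conditional distributions. Orderings of processes were studied by Kamae,
Krengel and O'Brien \cite{KKO} on partially ordered Polish spaces, a structure
which is not assumed here. Enlarging a class of test functions to a closed
convex cone is a classical idea in the theory of integral stochastic orders;
see M\"uller \cite{Mul}. Our contribution is to combine such a cone with the
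above recursion. We have not found this argument in the literature.

\medskip\noindent
\textit{Related work.} Olsen, Pini and Vantini \cite{OPV} obtain FDR control
for the linear step-up procedure on a bounded domain of $\R^d$ as a limit
along grids. They need further assumptions, notably on the level sets of the
$p$-value function and on the crossing that defines the threshold. The only
earlier proof we know at the generality considered here is that of \cite{BDR}.

\section{Setting}\label{sec:setting}

The observation $X$ is defined on a probability space $(\Omega,\kF,\P)$, and
its distribution $P$ belongs to a model $\mathcal{P}$. All statements concern
one arbitrary $P\in\mathcal{P}$, which is fixed from now on. The null
hypotheses are indexed by a measurable space $(\cH,\kH)$ carrying a finite
measure $\Lambda$, and $\cH_0=\cH_0(P)$ is the set of indices of those that
$P$ satisfies. Each $h\in\cH$ has a $p$-value $p_h=p_h(X)\in[0,1]$, and we
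write $\bp_\cS=(p_h)_{h\in\cS}$ for $\cS\subset\cH$. The assumptions are:
\begin{gather}
\cH_0\in\kH; \tag{A1}\label{A1}\\
(\omega,h)\mapsto p_h(X(\omega))\ \text{ is $\kF\otimes\kH$-measurable};
\tag{A2}\label{A2}\\
\P(p_h\le u)\le u\quad\text{for all } h\in\cH_0 \text{ and } u\ge0.
\tag{A3}\label{A3}
\end{gather}
Throughout, a ratio whose denominator vanishes is equal to $0$.

\section{Main concepts and tools}\label{sec:tools}

\subsection{False discovery rate}

A \emph{multiple testing procedure} is a set $R=R(X)\subset\cH$ of rejected
hypotheses such that $(\omega,h)\mapsto\ind{h\in R(X(\omega))}$ is
$\kF\otimes\kH$-measurable. Its \emph{false discovery rate} is
\[
\FDR(R,P)=\E\biggl[\frac{\Lambda(R\cap\cH_0)}{\Lambda(R)}\biggr].
\]

\subsection{Step-up procedures}

Take a level $\alpha\in(0,1)$, a measurable weight function
$\pi:\cH\to\R^+$, and a non-decreasing, right-continuous shape function
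$\beta:\R^+\to\R^+$. For $r\ge0$, consider the following random set and its
volume:
\[
L(r)=\{h\in\cH: p_h\le\alpha\pi(h)\beta(r)\},\qquad f(r)=\Lambda(L(r)).
\]

\begin{definition}[Step-up procedure]
The step-up procedure associated with $(\alpha,\pi,\beta)$ is
\[
R=L(\rh),\qquad\text{where }\ \rh=\max\{r\ge0: f(r)\ge r\}.
\]
\end{definition}

Lemma~\ref{lem:iter} will show that the maximum exists and that $R$ has the
required measurability.

\subsection{The PRDS condition}

A set $D\subset[0,1]^\cS$ is \emph{non-decreasing} if $z\in D$ and $z\le z'$
coordinatewise imply $z'\in D$. Put $I_h=\{u\ge0:\P(p_h\le u)>0\}$.

\begin{definition}[Finite dimensional weak PRDS]\label{def:PRDS}
The $p$-value process is finite dimensional weak PRDS on $\cH_0$ if, for every
finite $\cS\subset\cH$, every $h\in\cS\cap\cH_0$ and every non-decreasing
Borel set $D\subset[0,1]^\cS$, the map
$u\mapsto\P(\bp_\cS\in D\mid p_h\le u)$ is non-decreasing on $I_h$.
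\end{definition}

In \cite{BDR}, the variable $u$ ranges over $[0,1]$, both here and in
\eqref{A3}. Allowing $u>1$ changes neither condition, because $p_h\le1$.

\section{Control of the FDR}\label{sec:main}

\begin{theorem}[Blanchard, Delattre and Roquain \cite{BDR}, Theorem 4.1]
\label{thm:main}
Assume \eqref{A1}, \eqref{A2} and \eqref{A3}. Let $\pi$ be a probability
density with respect to $\Lambda$, and let $R$ be the step-up procedure
associated with $(\alpha,\pi,\beta)$. Then
\begin{equation}\label{eq:control}
\FDR(R,P)\le\alpha\int_{\cH_0}\pi(h)\dd\Lambda(h)\le\alpha
\end{equation}
under either of the following conditions:
\begin{enumerate}
\item $\beta(x)=x$, and the $p$-value process is finite dimensional weak PRDS
on $\cH_0$;
\item for some probability distribution $\nu$ on $(0,\infty)$,
\begin{equation}\label{eq:beta}
\beta(x)=\int_{(0,x]}u\dd\nu(u).
\end{equation}
\end{enumerate}
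\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Reduction to two random variables}

By Lemma~\ref{lem:iter} below, $R$ is a multiple testing procedure and
$\Lambda(R)=\rh$. Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\FDR(R,P)=\int_{\cH_0}
\E\biggl[\frac{\ind{p_h\le\alpha\pi(h)\beta(\rh)}}{\rh}\biggr]\dd\Lambda(h).
\end{equation}
It is therefore enough to show that, for each $h\in\cH_0$, the pair
$(U,V)=(p_h,\rh)$ satisfies the dependence control condition of \cite{BR}:
\begin{equation}\label{DC}
\E\biggl[\frac{\ind{U\le c\beta(V)}}{V}\biggr]\le c
\qquad\text{for all } c\ge0. \tag{DC}
\end{equation}

\subsection{The rejected volume as a limit of iterates}

Define
\begin{equation}\label{eq:iter}
r_0=\Lambda(\cH),\qquad
r_{n+1}=f(r_n)=\int_\cH\ind{\alpha\pi(h)\beta(r_n)-p_h\ge0}\dd\Lambda(h).
\end{equation}

\begin{lemma}\label{lem:iter}
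For every $\omega$, the maximum $\rh$ exists, $r_n\downarrow\rh$, and
$f(\rh)=\rh$. The $r_n$ and $\rh$ are random variables, and $R=L(\rh)$ is a
multiple testing procedure.
\end{lemma}

\begin{proof}
Fix $\omega$. The function $f$ is non-decreasing with values in $[0,r_0]$. It
is right-continuous, because $L(s)\downarrow L(r)$ as $s\downarrow r$ and
$\Lambda$ is finite. Since $r_1\le r_0$, the sequence $(r_n)$ is
non-increasing, and its limit satisfies $f(r_\infty)=r_\infty$. If
$f(r)\ge r$, then $r\le r_0$, and $r\le r_n$ implies $r\le f(r)\le r_{n+1}$;
hence $r\le r_\infty$. Thus $r_\infty=\rh$.

If $r_n$ is measurable, the integrand in \eqref{eq:iter} is jointly measurable
by \eqref{A2}, so $r_{n+1}$ is measurable. Hence $\rh$ is measurable, and
$\ind{p_h\le\alpha\pi(h)\beta(\rh)}$ is jointly measurable.
\end{proof}

\subsection{Sufficient conditions for dependence control}

\begin{lemma}[Blanchard and Roquain \cite{BR}, Lemma 3.2]\label{lem:UV}
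Let $U,V$ be non-negative real random variables with $\P(U\le u)\le u$ for all
$u\ge0$. Then \eqref{DC} holds in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] $\beta(x)=x$ and, for every $t>0$,
\begin{equation}\label{eq:mono}
u\mapsto\P(V<t\mid U\le u)\quad\text{is non-decreasing on }
\{u:\P(U\le u)>0\};
\end{equation}
\item[\textup{(ii)}] $\beta$ is given by \eqref{eq:beta}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\rho>1$. For $k\in\mathbb{Z}$, let
$Q_k=\P(\,\cdot\mid U\le c\rho^k)$, with $Q_k=0$ if the conditioning event has
probability zero. Put $a_k=Q_k(V<\rho^k)\in[0,1]$ and
$B_k=\{\rho^{k-1}\le V<\rho^k\}$. We have $Q_k(V<\rho^{k-1})\ge a_{k-1}$,
trivially if $Q_{k-1}=0$ and by \eqref{eq:mono} otherwise. Hence
$Q_k(B_k)\le a_k-a_{k-1}$. As the $B_k$ partition $\{V>0\}$,
\[
\E\biggl[\frac{\ind{U\le cV}}{V}\biggr]
\le\sum_{k\in\mathbb{Z}}\frac{\P(U\le c\rho^k)}{\rho^{k-1}}\,Q_k(B_k)
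\le c\rho\sum_{k\in\mathbb{Z}}(a_k-a_{k-1})\le c\rho.
\]
Now let $\rho\downarrow1$.

(ii) Since $1/V=\int_V^\infty z^{-2}\dd z$ on $\{V>0\}$ and $\beta$ is
non-decreasing, the ratio in \eqref{DC} is at most
$\int_0^\infty\ind{U\le c\beta(z)}\,z^{-2}\dd z$. Its expectation is thus at
most
\[
c\int_0^\infty\frac{\beta(z)}{z^2}\dd z
=c\int_{(0,\infty)}u\biggl(\int_u^\infty\frac{\mathrm{d}z}{z^2}\biggr)
\dd\nu(u)=c.\qedhere
\]
\end{proof}

Case (ii) proves point 2 of the theorem. Point 1 follows from case (i) and the
next statement.

\begin{proposition}\label{prop:mono}
Under the conditions of point 1, the pair $(U,V)=(p_h,\rh)$ satisfies
\eqref{eq:mono} for all $h\in\cH_0$ and $t>0$.
\end{proposition}

\subsection{A cone containing the rejected volume}

Let $\cC_0$ be the set of random variables $g(\bp_\cS)$, where
$\cS\subset\cH$ is finite and $g:[0,1]^\cS\to\R$ is continuous and
non-increasing in each coordinate. Let $\cC$ be its closure in $L^2(\P)$.
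Since $\cS$ can always be enlarged, $\cC_0$ is stable under addition and
under multiplication by non-negative scalars. So $\cC$ is a closed convex
cone. It contains every constant and every $-p_h$.

\begin{lemma}\label{lem:cone}
The cone $\cC$ has the following properties.
\begin{enumerate}
\item[\textup{(i)}] If $Y\in\cC$ and $t\in\R$, then $\ind{Y\ge t}\in\cC$.
\item[\textup{(ii)}] If $(\omega,h)\mapsto Y_h(\omega)$ is bounded and jointly
measurable, and $Y_h\in\cC$ for every $h$, then
$\int_\cH Y_h\dd\Lambda(h)\in\cC$.
\item[\textup{(iii)}] If the $p$-value process is finite dimensional weak PRDS
on $\cH_0$, then $u\mapsto\E[Y\mid p_h\le u]$ is non-increasing on $I_h$ for
all $Y\in\cC$ and $h\in\cH_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $j\ge1$, the function $\varphi_j(y)=\min(1,e^{j(y-t)})$ is
non-decreasing and Lipschitz. The map $Y\mapsto\varphi_j(Y)$ thus preserves
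$\cC_0$ and is continuous on $L^2$, so it preserves $\cC$. By dominated
convergence, $\varphi_j(Y)\to\ind{Y\ge t}$ in $L^2$ as $j\to\infty$.

(ii) Let $Y$ be the integral, $Y^*$ its projection onto $\cC$, and $Z=Y-Y^*$.
The projection satisfies $\E[Z(W-Y^*)]\le0$ for all $W\in\cC$. Taking $W=0$
and $W=2Y^*$ gives $\E[ZY^*]=0$, and then $W=Y_h$ gives $\E[ZY_h]\le0$. By
Fubini's theorem,
\[
\E[Z^2]=\E[ZY]=\int_\cH\E[ZY_h]\dd\Lambda(h)\le0.
\]
Hence $Y=Y^*\in\cC$.

(iii) For $u\in I_h$, the linear form $Y\mapsto\E[Y\mid p_h\le u]$ is
continuous on $L^2$. We may therefore assume that $Y=g(\bp_\cS)\in\cC_0$, with
$h\in\cS$. If $g$ takes its values in $[a,b]$, then
\[
\E[Y\mid p_h\le u]=b-\int_a^b\P\bigl(g(\bp_\cS)<s\mid p_h\le u\bigr)\dd s.
\]
Each $\{g<s\}$ is a non-decreasing Borel set, so the integrand is
non-decreasing in $u$ by Definition~\ref{def:PRDS}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
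The constant $r_0$ lies in $\cC$. If $r_n\in\cC$, then
$\alpha\pi(h)r_n-p_h\in\cC$ for every $h\in\cH$, so $r_{n+1}\in\cC$ by
\eqref{eq:iter} and Lemma~\ref{lem:cone}(i), (ii). By Lemma~\ref{lem:iter} and
dominated convergence, $r_n\to\rh$ in $L^2$, whence $\rh\in\cC$. Then
$\ind{\rh\ge t}\in\cC$ by Lemma~\ref{lem:cone}(i), and
Lemma~\ref{lem:cone}(iii) applied to this variable is \eqref{eq:mono}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

Section~6.1 of \cite{BDR} considers procedures that are not step-up, because
$r$ has been discretized or the shape of the rejected set is constrained.
Under positive dependence, these are handled there with a stronger assumption,
called general PRDS. The cone gives a criterion that needs only the finite
dimensional one.

Under the conditions of point 1, the bound \eqref{eq:control} holds for any
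multiple testing procedure $R$ such that $\Lambda(R)\in\cC$ and
$R\subset L(\Lambda(R))$ up to a $\Lambda$-null set. Indeed, \eqref{eq:fubini}
then holds as an upper bound with $\Lambda(R)$ in place of $\rh$, and
Lemmas~\ref{lem:cone} and~\ref{lem:UV} apply as before. To check that
$\Lambda(R)\in\cC$, note that $\cC$, like $\cC_0$, is stable under finite
maxima. Also, $\Lambda(A\cap L(Y))\in\cC$ for all $A\in\kH$ and non-negative
$Y\in\cC$, by Lemma~\ref{lem:cone}(i), (ii). The criterion therefore covers
the following two procedures.

\medskip\noindent
\textit{Discretized threshold.} Given a finite set $G\subset\R^+$ containing
$0$, reject $R=L(\widetilde r)$, where
$\widetilde r=\max_{r\in G}r\,\ind{f(r)\ge r}\in\cC$. The volume
$\Lambda(R)=f(\widetilde r)$ lies in $\cC$ and is at least $\widetilde r$, so
that $R\subset L(\Lambda(R))$.

\medskip\noindent
\textit{Constrained region.} Given a finite family $\mathcal{A}\subset\kH$
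containing the empty set, reject a set of largest volume among the
$A\in\mathcal{A}$ with $\Lambda(A\setminus L(\Lambda(A)))=0$, breaking ties in
a fixed order. The inclusion holds by construction, and
\[
\Lambda(R)=\max_{A\in\mathcal{A}}\,
\Lambda(A)\,\ind{\Lambda(A\cap L(\Lambda(A)))\ge\Lambda(A)}\in\cC.
\]

We do not address the question, raised in \cite{BDR}, of when finite
dimensional PRDS implies general PRDS.

\end{document}
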